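\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\st}{\mathrm{st}}
\newcommand{\loc}{\mathrm{loc}}

\title{The Sample Complexity of Optimal Local Policies in Reward-Coupled Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reward-coupled multi-agent reinforcement learning (REC-MARL), each agent controls its own Markov decision process (MDP) and interacts with its neighbors only through the rewards. We ask whether a globally optimal local policy can be learned with as few samples per agent as a single MDP requires, namely $\tilde\Theta(SAH^3/\epsilon^2)$ for $S$ states, $A$ actions and effective horizon $H$. It cannot, even with two agents and known rewards. For stationary local policies and neighborhoods of size $d\ge2$, the minimax number of samples per agent is $\tilde\Theta(dS^2AH^3/\epsilon^2)$. If the agents may also read a clock, the second factor $S$ disappears: we give an algorithm that uses $\tilde O(d^3SAH^4/\epsilon^2)$ samples per agent. The exponent $4$ cannot be lowered. The proof makes one agent broadcast an error-correcting code that the other decodes in its state space.
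\end{abstract}

\section{Introduction}
In multi-agent reinforcement learning (MARL) on a network, agents pursue a common objective while acting on local information. Liu, Wei and Ying \cite{LWY} identified a class of such problems, REC-MARL, in which the rewards are coupled and the transition kernels are not. It includes access control and power control in wireless networks. They showed that value functions and policy gradients decompose exactly over neighborhoods. They then gave a distributed algorithm for finding a stationary point, with a rate stated in terms of the local state and action spaces.

This raises a statistical question. When the rewards are known, the unknowns of REC-MARL are $N$ separate local kernels, and an agent's best response to its neighbors is the solution of an ordinary MDP. One would therefore expect each agent to need about as many samples as it would need alone. We show that this is false, and that the extra cost depends on whether the agents can tell the time. Table~\ref{tab} compares the rates. Our contributions are the following.
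\begin{itemize}[leftmargin=*]
\item For stationary local policies, the class used in \cite{LWY}, we determine the minimax sample complexity up to logarithmic factors. It is $\tilde\Theta(dS^2AH^3/\epsilon^2)$ per agent (Theorems~\ref{thm:plug} and~\ref{thm:lbst}). The factor $S^2$ already appears when the only neighbor is an uncontrolled two-state chain.
\item We give a sequential commitment algorithm that is $\epsilon$-optimal among all local policies and uses $\tilde O(d^3SAH^4/\epsilon^2)$ samples per agent (Theorem~\ref{thm:seq}). Its output depends only on the local state and the time. No mixing or weak-interaction assumption is needed.
\item We prove that the exponent of $H$ in this bound is optimal, already for two agents with two actions and a number of states polynomial in $H$ (Theorem~\ref{thm:lbloc}).
\end{itemize}
These results count samples. Our algorithms train centrally and execute locally, and we do not claim that they are computationally efficient. The lower bounds hold for every learner, including distributed ones.

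\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Policy class & Upper bound & Lower bound\\\hline
Centralized, two agents & $SAH^3$ \cite{Lu} & $SAH^3$ \cite{AMK}\\
Local and stationary & $dS^2AH^3$ (Theorem~\ref{thm:plug}) & $dS^2AH^3$ (Theorem~\ref{thm:lbst})\\
Local & $d^3SAH^4$ (Theorem~\ref{thm:seq}) & $SAH^{4-o(1)}$ (Theorem~\ref{thm:lbloc})
\end{tabular}
\caption{Samples per agent, multiplied by $\epsilon^2$, without logarithmic factors. The parameter ranges of the lower bounds are given in Section~\ref{sec:lb}.}\label{tab}
\end{table}

\subsection*{Related Work}
{\it MARL on networks:} The actor-critic methods of \cite{QWL,LWY} target stationary points, and such points can be suboptimal (see, e.g., \cite{ZMSW}). The work \cite{ZQX} gives global guarantees for entropy-regularized objectives, with a gap that decreases as the agents observe more hops. The work \cite{WZWX} bounds the sample complexity of MDPs coupled through constraints. In planning, the REC-MARL model is called a transition-independent decentralized MDP. Its finite-horizon version is NP-complete \cite{BZLG} and is solved by time-dependent Markov policies \cite{DAD}.

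{\it Learning with a generative model:} The single-agent rate $\tilde\Theta(SAH^3/\epsilon^2)$ is established in \cite{AMK,AKY}. The work \cite{Lu} obtains this rate for the centralized problem in factored MDPs, with $SA$ the size of the largest factor. A factor $S^2$ is known to be necessary in reward-free learning \cite{JKSY}. Closest to our upper bounds is Wang \cite{Wang}, who shows that $\tilde\Theta(SAH^3\min\{S,\log M\}/\epsilon^2)$ samples serve all time-invariant rewards in the convex hull of $M$ given ones. Our Lemma~\ref{lem:br} adapts Wang's chaining argument and one-sided variance bound, together with the leave-one-out device of \cite{AKY}, to rewards that vary in time. The lower bounds of \cite{JKSY,Wang} use rewards chosen after sampling, which force the learner to know many rows of the kernel. They do not apply here, where the single objective is known in advance.

{\it Tools for the lower bounds:} We use the rare transitions of \cite{AMK,Wang}, the moment-matching priors of \cite{LNS,CL}, and the recursive small-space decoding of tensor codes from \cite{GGS}. Codes were used for sample lower bounds in stochastic convex optimization in \cite{Fel}.

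To our knowledge, no earlier work determines the dependence on $S$ or $H$ for optimal local policies in this model. The main new ingredients are the two hard networks and the commitment scheme.

\section{Model}\label{sec:model}
There are $N$ agents on an undirected graph. The neighborhood $\mathcal N(n)$ of agent $n$ contains $n$ and has at most $d$ elements. Agent $n$ has at most $S$ states and $A$ actions. We write $z_n=(s_n,a_n)$ for its state-action pair.

{\bf REC-MARL \cite{LWY}:} Given the current pairs, the agents move independently according to kernels $P_n(\cdot|z_n)$. Agent $n$ earns $r_n(z_{\mathcal N(n)})\in[0,1]$. We take the initial states to be independent. The discount factor is $\gamma$, the effective horizon is $H=1/(1-\gamma)\ge2$, and a policy $\pi$ has value
\[
V^\pi=\E\Big[\sum_{t\ge0}\gamma^t\frac1N\sum_{n=1}^N r_n(z_{\mathcal N(n)}(t))\Big].
\]

{\bf Policy classes:} A policy is \emph{local} if each agent acts on its own history and private randomness. It is \emph{stationary local} if each agent uses a fixed rule $\pi_n(a_n|s_n)$, as the softmax policies of \cite{LWY} do. We denote these classes by $\Pi_\loc\supset\Pi_\st$, and the suprema of $V^\pi$ over them by $V^*_\loc\ge V^*_\st$. In access control, ALOHA belongs to $\Pi_\st$, whereas a time-division schedule uses the clock.

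{\bf Sampling:} The learner knows everything except the kernels. A query $(n,z_n)$ returns a fresh draw from $P_n(\cdot|z_n)$, and queries may be adaptive. A learner has \emph{budget} $B$ if it never makes more than $B$ queries to any one agent. One step of a network trajectory costs one query per agent, so our lower bounds also cover learning from trajectories.

Let $B_\st$ be the least budget with which a learner, on every instance with at most $N$ agents and parameters $d,S,A,H$, returns with probability at least $3/4$ a policy $\pi\in\Pi_\st$ with $V^\pi\ge V^*_\st-\epsilon$. Define $B_\loc$ in the same way from $\Pi_\loc$ and $V^*_\loc$. Throughout, $0<\epsilon\le H$, $\delta$ is a failure probability, and $\tilde O$ hides powers of $\log(NSAH/(\epsilon\delta))$ and $\log H$.

\section{Decomposition and Estimation of the Value Function}
This section contains the three lemmas behind our algorithms. Their proofs are in Appendices~\ref{app:dec} and~\ref{app:br}.

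\subsection{Decomposition into local marginals}
Fix a horizon $T$. A \emph{marginal sequence} of agent $n$ is a sequence $\mu_n=(\mu_{n,t})_{0\le t<T}$ of distributions on its state-action pairs. Let $\mathcal M(P_n)$ be the polytope of those generated by some policy under $P_n$. For arbitrary marginal sequences, define
\[
\Phi(\mu_1,\dots,\mu_N)=\frac1N\sum_{k=1}^N\sum_{t<T}\gamma^t\Big\langle r_k,\bigotimes_{j\in\mathcal N(k)}\mu_{j,t}\Big\rangle .
\]
Let $\mathcal F_n$ consist of the zero function and all functions of $z_n$ obtained from some $r_k$, $k\in\mathcal N(n)$, by fixing its other arguments. Then $|\mathcal F_n|\le M:=2d(SA)^{d-1}$. Put $\mathcal R_n=(\operatorname{conv}\mathcal F_n)^T$, and write $\langle f,\mu_n\rangle=\sum_{t<T}\langle f_t,\mu_{n,t}\rangle$ for $f\in\mathcal R_n$.

\begin{lemma}\label{lem:dec}
If $\pi\in\Pi_\loc$ has marginal sequences $\mu$, then $0\le V^\pi-\Phi(\mu)\le\gamma^TH$. Moreover, for any $n$ and any marginal sequences $\mu_{-n}$ of the other agents, there are $f\in\mathcal R_n$ and $c\in\mathbb R$ such that
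\[
\Phi(\mu_n,\mu_{-n})=\frac dN\langle f,\mu_n\rangle+c\qquad\text{for all }\mu_n.
\]
\end{lemma}
We call $f$ the reward \emph{induced} on agent $n$ by $\mu_{-n}$.

\subsection{Estimation from local samples}
The next lemma controls all local policies at once.
\begin{lemma}\label{lem:hel}
Suppose that kernels $\hat P_n$ satisfy $\sum_{s}\sqrt{P_n(s|z)\hat P_n(s|z)}\ge1-h$ for all $n,z$, where $h\in[0,1]$. Then the values of any $\pi\in\Pi_\loc$ under $P$ and $\hat P$ differ by at most $\sqrt{2dH^3h}$.
\end{lemma}
From now on, $\hat P_n$ is the empirical kernel built from $m$ queries at each pair of agent $n$. Lemma~\ref{lem:hel} needs $m$ to grow linearly with $S$. For best responses, a logarithmic dependence is enough.

\begin{lemma}\label{lem:br}
Fix an agent $n$ and $0<\eta\le T$. There are a rounding map $f\mapsto\bar f$ on $\mathcal R_n$, independent of the kernel and the data, and a number
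\[
m=O\Big(\frac{T^4\log M}{\eta^2}\log^3\frac{2SAT^2}{\eta\delta}\Big)
\]
for which the following holds with probability at least $1-\delta$. For every $f\in\mathcal R_n$,
\begin{equation}\label{eq:br}
\max_{\mu\in\mathcal M(P_n)}\langle f,\mu\rangle-\eta\ \le\ \max_{\mu\in\mathcal M(\hat P_n)}\langle f,\mu\rangle\ \le\ \langle f,\mu^f\rangle+\eta .
\end{equation}
Here $\mu^f$ is the marginal sequence, under the true kernel, of the policy computed by backward induction for the kernel $\hat P_n$ and the reward $\bar f$.
\end{lemma}
\begin{remark}
For time-invariant rewards the horizon enters with exponent $3$ \cite{Wang}. Neighbors can induce a different reward at every step, which multiplies the metric entropy by $T$. Theorem~\ref{thm:lbloc} shows that the resulting exponent is the true one.
\end{remark}

\section{Learning Algorithms for Local Policies}
\subsection{Plug-in algorithm}
The plug-in algorithm returns a policy that is $\epsilon/3$-optimal in the chosen class for the empirical kernels. Lemma~\ref{lem:hel} gives the following baseline, proved in Appendix~\ref{app:alg}.
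\begin{theorem}\label{thm:plug}
For either class $\Pi_\st$ or $\Pi_\loc$, the plug-in algorithm with budget $\tilde O(dS^2AH^3/\epsilon^2)$ returns an $\epsilon$-optimal policy of that class with probability at least $1-\delta$.
\end{theorem}

\subsection{Sequential commitment algorithm}
Lemma~\ref{lem:br} certifies a policy only for the reward from which it was computed. When all agents move from the empirical model to the true one, their marginals change, and so do the rewards they induce. Algorithm~\ref{alg} therefore fixes one agent at a time. It measures that agent's true marginals and lets the remaining agents plan again. Its parameters are
\[
T=\lceil H\log(2H/\epsilon)\rceil,\qquad \eta=\frac{\epsilon}{8d},\qquad R=\Big\lceil\frac{T^2}{\eta^2}\log\frac{4NTM}\delta\Big\rceil,
\]
and the number $m$ from Lemma~\ref{lem:br} with failure probability $\delta/(2N)$.

\begin{algorithm}[H]
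\caption{Sequential Commitment}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Estimate:} form $\hat P_1,\dots,\hat P_N$ from $m$ queries per local pair.
\FOR{$n=1,\dots,N$}
\STATE {\bf Plan:} maximize $\Phi(\tilde\mu_1,\dots,\tilde\mu_{n-1},\nu_n,\dots,\nu_N)$ over $\nu_j\in\mathcal M(\hat P_j)$, $j\ge n$.
\STATE {\bf Commit:} let $f$ be the reward induced on agent $n$ by $(\tilde\mu_{<n},\nu_{>n})$. Compute $\pi_n$ by backward induction for $(\hat P_n,\bar f)$.
\STATE {\bf Measure:} run $\pi_n$ for $R$ fresh episodes of length $T$, and let $\tilde\mu_n$ be the empirical marginal sequence.
\ENDFOR
\STATE {\bf Return} $\pi=(\pi_1,\dots,\pi_N)$, with a fixed action from time $T$ on.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:seq}
Algorithm~\ref{alg} has budget $\tilde O(d^3SAH^4/\epsilon^2)$. With probability at least $1-\delta$, its output satisfies $V^\pi\ge V^*_\loc-\epsilon$.
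\end{theorem}
The proof is in Appendix~\ref{app:alg}. The budget is linear in $SA$, although a local value function in \cite{LWY} has up to $S^d$ entries.

\section{Lower Bounds}\label{sec:lb}
Both lower bounds reduce from the following problem. There are $Z$ arms, and arm $z$ has an unknown vector $\theta_z\in[-1,1]^K$. A pull of arm $z$ returns a blank with probability $1-p$. It returns the outcome $(i,\sigma)\in[K]\times\{\pm1\}$ with probability
\begin{equation}\label{eq:arm}
\frac{p}{2K}(1+\alpha\sigma\theta_{z,i}).
\end{equation}
The task is to find the arm with the largest $\|\theta_z\|_1$.

\begin{lemma}\label{lem:arm}
There are absolute constants $K_0\ge3$ and $c_0\in(0,1]$ with the following property. Let $K\ge K_0$, $Z\ge4$, $p,\alpha\in(0,1]$ and $\Delta=c_0/\log K$. There is a prior on $(z^*,\theta)$ such that
\begin{enumerate}[label=(\roman*)]
\item almost surely, $\|\theta_{z^*}\|_1/K\ge\|\theta_z\|_1/K+\Delta$ for all $z\ne z^*$;
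\item every adaptive procedure with at most $c_0ZK\log K/(p\alpha^2)$ pulls outputs $z^*$ with probability at most $1/2$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:arm}. To use the lemma, we build networks that must choose a sign $v_i$ for every $i$ and are paid when $v_i=\sigma$. The value of arm $z$ is then an increasing affine function of $\|\theta_z\|_1$. The difficulty is that the agent observes $\sigma$, so it has to be prevented from setting $v_i=\sigma$.

\subsection{Stationary local policies}
A stationary agent does not know when it reached its current state. We encode $\sigma$ in the parity of that time, and a two-state neighbor checks the parity. The details are in Appendix~\ref{app:lb}.
\begin{theorem}\label{thm:lbst}
There is an absolute constant $C$ such that, for all integers $N\ge d\ge2$ and $A,H\ge2$, all $C\le S\le A^H$ and all $\epsilon\le H/(C\log^2S)$,
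\[
B_\st\ \ge\ \frac{dS^2AH^3}{C\epsilon^2\log S}.
\]
\end{theorem}
This matches Theorem~\ref{thm:plug} up to logarithmic factors. The condition $S\le A^H$ lets an agent reach any arm within $H$ steps.
\begin{remark}
Since $V^*_\loc\ge V^*_\st$, Algorithm~\ref{alg} attains the value $V^*_\st-\epsilon$ with a budget linear in $S$. The second factor $S$ is therefore the cost of returning a stationary policy. Matching the value of the best one does not require it.
\end{remark}

\subsection{General local policies}
An agent with a clock cannot be deceived in this way. We instead let a second agent, which never sees $\sigma$, choose $v$ and play an encoding of it. The first agent is paid for copying this word, and it receives a bonus if the $i$th bit decoded from its copy equals $\sigma$. If the code has large distance, altering that bit costs at least the bonus. The decoder has to fit in the state space, so we use a recursive code in the manner of \cite{GGS}.

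\begin{lemma}\label{lem:code}
For integers $k,L\ge1$, put $K=k^L$, $T_0=(8k)^L$ and $D_0=(2k)^L$. There are maps $\phi_i:\{\pm1\}^{T_0}\to\{\pm1,\bot\}$, $i\in[K]$, such that
\begin{enumerate}[label=(\roman*)]
\item for every $v\in\{\pm1\}^K$, some word $x$ has $\phi_i(x)=v_i$ for all $i$;
\item if $\phi_i(x)=1$ and $\phi_i(x')=-1$, then $x$ and $x'$ differ in at least $D_0$ positions;
\item $\phi_i$ can be computed in one pass, with at most $2^{8kL}$ memory states at each position.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lbloc}
There is an absolute constant $C\ge2$ such that the following holds for $N=d=2$. For all integers $L\ge1$, $A\ge2$ and $H\ge C^L$, all $2H^22^{LH^{1/L}}\le S\le A^H$ and all $\epsilon\le C^{-L}H/\log H$,
\[
B_\loc\ \ge\ C^{-L}\frac{SAH^4}{\epsilon^2\log H}.
\]
\end{theorem}
Both proofs are in Appendix~\ref{app:lb}. To read the bound, fix $\kappa\in(0,1)$, let $H$ be large and take $L=\lfloor\kappa\log H/\log C\rfloor$. Then $H^{1/L}\le C^{2/\kappa}$, so $S$ can be polynomial in $H$, and $B_\loc\ge SAH^{4-\kappa}/(\epsilon^2\log H)$. Hence Theorem~\ref{thm:seq} fails for every learner if $4$ is replaced by a smaller exponent. Taking $L=\lfloor\log H/\log\log H\rfloor$ instead gives $B_\loc\ge SAH^{4-o(1)}/\epsilon^2$ for $H^{\log H}\le S\le A^H$ and $\epsilon\le1$.

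\begin{remark}
On the instances of Theorem~\ref{thm:lbloc}, a centralized controller needs no samples. It sees $(i,\sigma)$ and chooses $v$ afterwards, so all arms are equally good. The whole cost comes from local execution.
\end{remark}

\section{Conclusion}
Coupling through known rewards makes local dynamics harder to learn than in a single MDP. With stationary local policies the sample complexity grows by a factor $dS$, up to logarithms. With a clock and bounded neighborhoods it grows by at most $\min\{S,H\}$, and the exponent of $H$ is sharp. For the latter class we have not determined the optimal dependence on $d$, or the rate when $S$ is a small power of $H$.

\appendix

\section{Decomposition and Perturbation of the Value Function}\label{app:dec}
\subsection{Proof of Lemma~\ref{lem:dec}}
Under a local policy, the probability of a joint trajectory is a product over the agents. So $\Phi(\mu)$ is the expected discounted reward of the first $T$ steps. The remaining steps contribute between $0$ and $\gamma^TH$.

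The terms of $\Phi$ that involve $\mu_n$ are those with $k\in\mathcal N(n)$. They sum to $\frac dN\langle f,\mu_n\rangle$, where
\[
f_t(\cdot)=\frac{\gamma^t}d\sum_{k\in\mathcal N(n)}\E\big[r_k(\cdot,z_{\mathcal N(k)\setminus\{n\}})\big]
\]
and the $z_j\sim\mu_{j,t}$ are independent. This is a nonnegative combination of elements of $\mathcal F_n$ with total weight at most one. Since $0\in\mathcal F_n$, we have $f\in\mathcal R_n$. \qed

\subsection{Proof of Lemma~\ref{lem:hel}}
Call $\sum_x\sqrt{p(x)q(x)}$ the affinity of $p$ and $q$. Consider the two laws of one agent's trajectory up to time $t$. They share the initial distribution and the policy factors. Summing out the last action and state shows that their affinity is at least $1-h$ times the affinity up to time $t-1$. Hence it is at least $(1-h)^t$.

Affinity is multiplicative over independent agents, so it is at least $(1-h)^{dt}$ for a neighborhood. The total variation distance is then at most $\sqrt{1-(1-h)^{2dt}}\le\sqrt{2dth}$. This bounds the difference of the expected rewards at time $t$. Finally, $\sum_t\gamma^t\sqrt t\le H^{3/2}$ by Cauchy--Schwarz. \qed

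\section{Proof of Lemma~\ref{lem:br}}\label{app:br}
We follow the plan of \cite{Wang} and drop the agent index. For a function $D$ on states, $P_zD$ and $\sigma_z^2(D)$ denote its mean and variance under $P(\cdot|z)$. For $f\in\mathcal R$, put $\|f\|=\sum_t\|f_t\|_\infty$ and
\[
\hat V^f_T=0,\qquad \hat Q^f_t(z)=f_t(z)+\hat P_z\hat V^f_{t+1},\qquad \hat V^f_t(s)=\max_a\hat Q^f_t(s,a).
\]
Then $\|\hat V^f_t-\hat V^g_t\|_\infty\le\|f-g\|$. Let $J$ be the least positive integer with $11JT2^{-J}\le\eta$. Set $b_j=T2^{-j}$, $b=b_J$ and
\[
\ell=4\log(2SA)\log M+2\log(T2^J+1)+\log\frac{2JSAT}\delta,\qquad m=\lceil100\,\ell\,T^24^J\rceil.
\]
By minimality, $2^J<22JT/\eta$ and $J=O(\log(2T/\eta))$. So $m$ has the stated order.

\subsection{Covers of the induced rewards}
Let $\mathcal G_0=\{0\}$. For $j\ge1$, let $\mathcal G_j\subset\mathcal R$ consist of the sequences whose terms are averages of $k_j=\lceil4^j\log(2SA)\rceil$ elements of $\mathcal F$. Then $|\mathcal G_j|\le M^{k_jT}$.

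Every $f\in\mathcal R$ is within $b_j$ of $\mathcal G_j$. Indeed, sample $k_j$ elements from the convex combination that defines $f_t$. By Hoeffding's inequality, their average is farther than $2^{-j}$ from $f_t$ in the supremum norm with probability at most $2SA\exp(-2k_j4^{-j})<1$. We let $\bar f$ be a point of $\mathcal G_J$ nearest to $f$.

\subsection{Bound on the increments}
We claim that the following holds with probability at least $1-\delta$. For all $1\le j\le J$, all $(g,g')\in\mathcal G_j\times\mathcal G_{j-1}$ with $\|g-g'\|\le3b_j$, all $z$ and all $1\le t\le T$, the function $D=\hat V^g_t-\hat V^{g'}_t$ satisfies
\begin{equation}\label{eq:inc}
|(\hat P_z-P_z)D|\le\frac{b}{200b_j^2}\sigma_z^2(D)+\frac{6b}T .
\end{equation}

Fix $z$. For $u\in[0,T]^T$, define $V^{g,u}$ by the recursion for $\hat V^g$, but with the $Q$-value of $z$ at each time $t$ replaced by $u_t$. For fixed $u$, this function is independent of the samples at $z$. It equals $\hat V^g$ when $u_t=\hat Q^g_t(z)$ for all $t$. Backward induction gives $\|V^{g,u}_t-V^{g,u'}_t\|_\infty\le\|u-u'\|_\infty$.

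Restrict $u$ and $u'$ to the grid of mesh $\zeta=b/T=2^{-J}$, and put $D'=V^{g,u}_t-V^{g',u'}_t$ and $E_j=4^jT\ell$. By Bernstein's inequality,
\[
|(\hat P_z-P_z)D'|\le\sigma_z(D')\sqrt{2E_j/m}+2\|D'\|_\infty E_j/m
\]
except with probability $2e^{-E_j}$. At level $j$ there are at most $M^{2k_jT}SAT(T2^J+1)^{2T}$ choices of $(g,g',z,t,u,u')$. By the definition of $\ell$, the total failure probability is at most $\delta/J$ per level.

Now choose grid points with $\|D-D'\|_\infty\le2\zeta$. Then $\|D'\|_\infty\le5b_j$. Since $E_j/m\le b^2/(100Tb_j^2)$,
\[
|(\hat P_z-P_z)D|\le4\zeta+\frac{\sqrt2\,b}{10b_j\sqrt T}(\sigma_z(D)+2\zeta)+\frac{\zeta}{10}
\le\frac{\sqrt2\,b\,\sigma_z(D)}{10b_j\sqrt T}+\frac{5b}T.
\]
The AM--GM inequality gives \eqref{eq:inc}. We work on this event below.

\subsection{Bound on the total variance}
Fix $g\in\mathcal G_J$. Choose $g^j\in\mathcal G_j$ with $\|g-g^j\|\le b_j$ and $g^J=g$. Put
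\[
D^j=\hat V^{g^j}-\hat V^{g^{j-1}},\qquad W^j=\hat V^g-\hat V^{g^j}=\sum_{l>j}D^l .
\]
Then $W^0=\hat V^g$ and $\|W^j_t\|_\infty\le b_j$, and \eqref{eq:inc} applies to every $D^j_t$.

Hold the data fixed and take any policy. Let $\E$ denote expectation over its trajectory $z_t=(s_t,a_t)$ under $P$. Define $\Gamma_t=\hat V^g_t(s_t)-\hat Q^g_t(z_t)\ge0$ and
\[
G=\E\sum_{t<T}\Gamma_t,\qquad X=\sum_{j=1}^J\E\sum_{t<T}|(\hat P_{z_t}-P_{z_t})D^j_{t+1}|.
\]
Since $\hat V^{g^j}_t(s_t)\ge\hat Q^{g^j}_t(z_t)$, we have
\[
W^j_t(s_t)-P_{z_t}W^j_{t+1}\le e_t:=\Gamma_t+\|g_t-g^j_t\|_\infty+|(\hat P_{z_t}-P_{z_t})W^j_{t+1}|.
\]
Here $e_t\ge0$ and $\E\sum_te_t\le G+b_j+X$. The function $Y_t=W^j_t+b_j$ takes values in $[0,2b_j]$, so $Y_t(s_t)^2-(P_{z_t}Y_{t+1})^2\le4b_je_t$. Therefore
\[
\sigma^2_{z_t}(W^j_{t+1})\le P_{z_t}(Y_{t+1}^2)-Y_t(s_t)^2+4b_je_t .
\]
In expectation the first two terms telescope, and $Y_T=b_j$. This gives
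\[
\E\sum_t\sigma^2_{z_t}(W^j_{t+1})\le5b_j^2+4b_j(G+X).
\]
As $D^j=W^{j-1}-W^j$ and $b_{j-1}=2b_j$, it follows that $\E\sum_t\sigma^2_{z_t}(D^j_{t+1})\le50b_j^2+24b_j(G+X)$.

\subsection{Proving Lemma~\ref{lem:br}}
Insert the last bound in \eqref{eq:inc} and use $\sum_jb/b_j\le2$. We obtain $X\le6.25Jb+(G+X)/4$, so $X\le9Jb+G/3$. Let $\mu$ be the marginal sequence of the policy under $P$. Telescoping the recursion for $\hat V^g$ gives
\[
\E\hat V^g_0(s_0)-\langle g,\mu\rangle=G+\E\sum_t(\hat P_{z_t}-P_{z_t})\hat V^g_{t+1}\in[G-X,\,G+X].
\]
The left side is therefore at least $-9Jb$ for every policy. For the greedy policy $G=0$, so it is at most $9Jb$. Take $g=\bar f$ and note that $\E\hat V^g_0(s_0)=\max_{\nu\in\mathcal M(\hat P)}\langle g,\nu\rangle$. Replacing $g$ by $f$ changes each of the two terms on the left by at most $b$. Since $9Jb+2b\le\eta$, this proves \eqref{eq:br}. \qed

\section{Proofs of Theorems~\ref{thm:plug} and~\ref{thm:seq}}\label{app:alg}
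\subsection{Proving Theorem~\ref{thm:plug}}
The empirical law $\hat p$ of $m$ draws from a law $p$ on $S$ points satisfies $\PP(\mathrm{KL}(\hat p\|p)>x)\le(m+1)^Se^{-mx}$ \cite[Theorem 11.2.1]{CT}. Take $x=(S\log(m+1)+\log(NSA/\delta))/m$. With probability at least $1-\delta$, every row has divergence at most $x$. By Jensen's inequality, every row then has affinity at least $e^{-x/2}\ge1-x/2$.

By Lemma~\ref{lem:hel}, all local policies are evaluated within $\sqrt{dH^3x}$. This is at most $\epsilon/3$ for some $m=\tilde O(dSH^3/\epsilon^2)$. The returned policy is then $\epsilon$-optimal, and the budget is $SAm$. \qed

\subsection{Proving Theorem~\ref{thm:seq}}
The budget is $SAm+RT$. It has the stated order because $\log M=O(d\log(2SA))$.

Let $\mu_n$ be the true marginal sequence of $\pi_n$. Condition on everything before the episodes of round $n$, and apply Hoeffding's inequality and a union bound. With probability at least $1-\delta/2$, we have $|\langle\varphi,\tilde\mu_{n,t}-\mu_{n,t}\rangle|\le\eta/T$ for all $n$, $t$ and $\varphi\in\mathcal F_n$. By convexity,
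\begin{equation}\label{eq:roll}
|\langle f,\tilde\mu_n-\mu_n\rangle|\le\eta\qquad\text{for all }n\text{ and all }f\in\mathcal R_n.
\end{equation}
With probability at least $1-\delta$, both \eqref{eq:br} and \eqref{eq:roll} hold for all agents. They are uniform in $f$, so they apply to rewards that depend on the data. Define
\[
U_n=\max\{\Phi(\tilde\mu_1,\dots,\tilde\mu_n,\nu_{n+1},\dots,\nu_N):\ \nu_j\in\mathcal M(\hat P_j)\}.
\]

First, take a maximizer of $\Phi$ over $\prod_n\mathcal M(P_n)$. Its value is at least $V^*_\loc-\epsilon/2$. Replace its coordinates one at a time by best responses in $\mathcal M(\hat P_n)$. By Lemma~\ref{lem:dec} and the left inequality of \eqref{eq:br}, each replacement loses at most $d\eta/N$. Hence $U_0\ge V^*_\loc-\epsilon/2-d\eta$.

Second, the plan of round $n$ attains $U_{n-1}$. For the reward $f$ of that round, the right inequality of \eqref{eq:br} and \eqref{eq:roll} give
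\[
\langle f,\nu_n\rangle\le\langle f,\mu_n\rangle+\eta\le\langle f,\tilde\mu_n\rangle+2\eta .
\]
So $U_n\ge\Phi(\tilde\mu_{\le n},\nu_{>n})\ge U_{n-1}-2d\eta/N$, and $\Phi(\tilde\mu)=U_N\ge U_0-2d\eta$.

Third, replace $\tilde\mu_n$ by $\mu_n$ one agent at a time. Lemma~\ref{lem:dec} and \eqref{eq:roll} give $\Phi(\mu)\ge\Phi(\tilde\mu)-d\eta$. Altogether,
\[
V^\pi\ge\Phi(\mu)\ge V^*_\loc-\epsilon/2-4d\eta=V^*_\loc-\epsilon .
\]
\qed

\section{Proof of Lemma~\ref{lem:arm}}\label{app:arm}
We use \cite[Lemma 1]{CL} and Bernstein's estimate quoted after it. They provide an absolute $c>0$ such that, for every even $Q\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $Q$ and
\[
\Gamma:=\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/Q .
\]
Let $Q$ be the least even integer with $2^Q\ge20K$. Choose $c_0\le1/120$ small enough that $\Gamma\ge2\Delta$.

For $b\in\{0,1\}$, let $\Lambda_b$ be $\nu_b^{\otimes K}$ conditioned on the event that $\|\theta\|_1/K$ is within $\Gamma/4$ of its mean. By Chebyshev's inequality, this event fails with probability at most $4/(K\Gamma^2)$. That is at most $1/20$ when $K_0$ is large. The prior takes $z^*$ uniformly and then draws, independently, $\theta_{z^*}\sim\Lambda_1$ and $\theta_z\sim\Lambda_0$ for $z\ne z^*$. This gives (i).

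For (ii), consider $q=\lfloor QK/(12p\alpha^2)\rfloor$ pulls of one arm whose vector has law $\nu_b^{\otimes K}$. The law of the blanks and the indices $i$ does not depend on $b$. Condition on them, and let $q_i$ be the number of occurrences of $i$. The signs attached to different indices are independent. Relative to the uniform law, the signs attached to $i$ have density
\[
\int\prod_{l=1}^{q_i}(1+\alpha\sigma_lx)\,d\nu_b(x)=\sum_{I\subseteq[q_i]}\alpha^{|I|}\Big(\int x^{|I|}d\nu_b\Big)\prod_{l\in I}\sigma_l .
\]
By Cauchy--Schwarz and Parseval's identity, the squared total variation distance between these two laws is at most $\sum_{l>Q}\binom{q_i}l\alpha^{2l}$. Since $\E\binom{q_i}l=\binom ql(p/K)^l$, this sum has expectation at most
\[
\sum_{l>Q}\frac{(Q/12)^l}{l!}\le\sum_{l>Q}(e/12)^l\le4^{-Q}.
\]
Summing over $i$, the two laws of the $q$ pulls are within $K2^{-Q}\le1/20$ in total variation. With $\Lambda_b$ in place of $\nu_b^{\otimes K}$, they are within $3/20$.

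Let $\PP_0$ be the law in which all arms are drawn from $\Lambda_0$, and let $\PP_z$ be the law given $z^*=z$. Let $\hat z$ be the output and $B_z$ the number of pulls of arm $z$. The event $\{\hat z\ne z,\ B_z\le q\}$ is determined by the first $q$ samples of arm $z$, the samples of the other arms, and the procedure's randomness. Hence
\[
\PP_z(\hat z=z)\le\PP_0(\hat z=z)+\PP_0(B_z>q)+3/20 .
\]
The total number of pulls is at most $Z(q+1)/10$, so at most $Z/10$ arms have $B_z>q$. Averaging over $z$ bounds the success probability by $1/Z+1/10+3/20\le1/2$. \qed

\section{Proofs of Theorems~\ref{thm:lbst} and~\ref{thm:lbloc}}\label{app:lb}
\subsection{Embedding the arms}
Let $S'=\lfloor S/8\rfloor$ and $h=\lceil\log_AS'\rceil\le H$. A \emph{selector} is an agent that starts at the root of a tree of depth $h$ with $\lceil S'/A^j\rceil$ nodes at depth $h-j$. Every action at an internal node leads deterministically to a child, and every child can be reached. The tree has at most $2S'+h+1\le S/2$ nodes.

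The $Z=S'A$ leaf-action pairs are the arms. They produce outcomes according to \eqref{eq:arm} with $p=1/H$. We call the first non-blank outcome the \emph{exit}. All other transitions below are deterministic and known, so each query can be simulated with at most one pull. We will use $\gamma\ge1/2$ and $\gamma^H\ge1/4$.

\subsection{Proving Theorem~\ref{thm:lbst}}
{\bf Instance.} The graph is a clique of $k=d-1$ selectors and one further agent. The further agent has one action and two alternating states. It is \emph{on} at the times $t\equiv h+1\pmod2$. Set
\[
K=S',\qquad a=\frac{20000\,\epsilon}{H\Delta},\qquad\alpha=\frac a{\sqrt k}.
\]
For large $C$, the hypotheses give $K\ge K_0$ and $a^2\le\Delta/6144$. Each selector $j$ has its own $(z_j^*,\theta_j)$, drawn independently from the prior of Lemma~\ref{lem:arm}. It moves as follows.
\begin{itemize}[leftmargin=*]
\item A blank leads to a twin of the current leaf, and the next step returns to the leaf.
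\item The outcome $(i,+1)$ leads to a state $x_i$. The outcome $(i,-1)$ leads to a state $y_i$, and the next step leads to $x_i$.
\item At $x_i$, the first action leads to a state $u_-$ and every other action leads to a state $u_+$. These two states then alternate forever.
\end{itemize}
This uses at most $S/2+3S'+2\le S$ states. Let $\xi_j=\pm1$ when selector $j$ is at $u_\pm$, and $\xi_j=0$ otherwise. Every agent receives the reward
\[
\mathbf 1\{\text{on}\}\Big(\frac12+\frac14\operatorname{Im}\prod_{j=1}^k\Big(1+\sqrt{-1}\,\frac{\xi_j}{\sqrt k}\Big)\Big).
\]
It lies in $[0,1]$, because the product has modulus at most $\sqrt e$.

{\bf Values.} Fix $\pi\in\Pi_\st$ and put $v_{j,i}=2\pi_j(\text{first action}\,|\,x_i)-1\in[-1,1]$. The exiting pull of selector $j$ occurs at a time $\tau_j\in\{h,h+2,\dots\}$. Given the outcome $(i,\sigma)$, we have $\xi_j=0$ up to time $\tau_j+1$. At the times $\tau_j+3,\tau_j+5,\dots$, the mean of $\xi_j$ is $\sigma v_{j,i}$. So at each on time $t$,
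\[
\E\xi_j(t)=\alpha\sum_z\PP(\tau_j\le t-3,\ \text{exit through }z)\frac{\langle\theta_{j,z},v_j\rangle}K\in[-\alpha,\alpha].
\]
By independence, the expected reward is obtained by replacing each $\xi_j$ with its mean. The imaginary part then differs from its linear term $\sum_j\E\xi_j(t)/\sqrt k$ by at most $\sinh a-a\le a^3$. Summing over time gives
\begin{equation}\label{eq:stval}
\Big|V^\pi-V_0-\frac{aw}{4k}\sum_{j=1}^k\sum_zw_{j,z}\frac{\langle\theta_{j,z},v_j\rangle}K\Big|\le\frac{Ha^3}4,
\end{equation}
where $V_0$ does not depend on $\pi$, and
\[
w_{j,z}=\frac{\E[\gamma^{\tau_j}\mathbf 1\{\text{exit through }z\}]}{\E\gamma^{\tau_j}},\qquad
w=\frac{\gamma^3\,\E\gamma^{\tau_j}}{1-\gamma^2}=\frac{\gamma^{h+3}}{(1+\gamma+\gamma^2)(1-\gamma^2)}\ge\frac H{192}.
\]

{\bf Reduction.} The probability vector $(w_{j,z})_z$ is determined by $\pi$ and does not depend on $\theta$. Let $\hat z_j$ be an arm of largest weight. The $j$th inner sum in \eqref{eq:stval} is at most $\|\theta_{j,z_j^*}\|_1/K$. One deterministic stationary policy attains this bound for all $j$. If $\hat z_j\ne z_j^*$, then $w_{j,z_j^*}\le1/2$, and the sum falls short by at least $\Delta/2$.

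If this happens for at least $k/4$ selectors, then
\[
V^*_\st-V^\pi\ge\frac{aw\Delta}{32}-\frac{Ha^3}2\ge\frac{aH\Delta}{12288}>\epsilon .
\]
So for a successful learner, the expected fraction of correct $\hat z_j$ is at least $9/16$. Some $j$ therefore has $\PP(\hat z_j=z_j^*)>1/2$. Simulating the other agents from their priors turns the learner into a procedure for the arms of selector $j$. By Lemma~\ref{lem:arm}, its budget exceeds
\[
\frac{c_0ZK\log K}{p\alpha^2}=\frac{c_0^3\,k\,S'^2AH^3}{20000^2\,\epsilon^2\log S'},
\]
which proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:code}}
By Hoeffding's inequality, a Hamming ball of radius $2k$ contains at most an $e^{-k}$ fraction of $\{\pm1\}^{8k}$. A greedy choice therefore gives a map $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^{8k}$ whose values are at pairwise distance at least $2k$.

Identify $[K]$ with $[k]^L$, and use induction on $L$. For $L=0$, the decoder returns its single input bit. For $i=(i',l)\in[k]^{L-1}\times[k]$, cut $x$ into $8k$ consecutive blocks $x^1,\dots,x^{8k}$. If $(\phi_{i'}(x^1),\dots,\phi_{i'}(x^{8k}))=\mathrm{Enc}(u)$ for some $u$, set $\phi_i(x)=u_l$. Otherwise set $\phi_i(x)=\bot$.

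For (i), use the induction hypothesis to choose each block $x^b$ so that, for every $i'$, $\phi_{i'}(x^b)$ is the $b$th bit of $\mathrm{Enc}(v_{(i',1)},\dots,v_{(i',k)})$. For (ii), the two codewords differ in at least $2k$ coordinates, and each corresponding pair of blocks differs in at least $(2k)^{L-1}$ positions. For (iii), store at each level the at most $8k-1$ decoded bits of the current unfinished block. Add one failure state, and keep only the output at the end. \qed

\subsection{Proving Theorem~\ref{thm:lbloc}}
{\bf Instance.} Apply Lemma~\ref{lem:code} with $k=\lfloor H^{1/L}/8\rfloor$. For large $C$,
\[
T_0\le H,\qquad \max\{K_0,16^{-L}H\}\le K\le H/8,\qquad 8^{-L}H\le D_0\le H/4,\qquad \alpha:=\frac{5000\,\epsilon}{D_0\Delta}\le1 .
\]
Put $t_0=h+H+1$, so that $t_0+T_0+D_0/2\le4H$. We read an agent's first action as the symbol $+1$ and every other action as $-1$. The state of agent 2 is $\min\{t,4H\}$. Agent 1 is a selector that moves as follows.
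\begin{itemize}[leftmargin=*]
\item After a blank it stays at its leaf. The outcome $(i,\sigma)$ leads to a waiting state $(i,\sigma)$, where it stays until it plays the first action.
\item It then passes through decoding states $(i,\sigma,u,\text{memory})$, with $u=0,1,\dots,T_0+D_0/2-1$ increasing at each step. After these it enters a sink.
\item The symbols it plays at $u<T_0$ form a word $x$, on which the memory runs $\phi_i$. For $u\ge T_0$ the memory holds $\phi_i(x)$.
\end{itemize}
Outside the tree this uses at most $H^22^{LH^{1/L}}\le S/2$ states.

Both agents receive the same reward. It is zero unless agent 1 is in a decoding state with counter $u$ and agent 2 is in state $t_0+u$. In that case it is the indicator that their symbols agree if $u<T_0$, and the indicator that $\phi_i(x)=\sigma$ if $u\ge T_0$.

{\bf Values.} Put
\[
R_0=\sum_{u<T_0}\gamma^{t_0+u},\qquad\beta=\sum_{u=T_0}^{T_0+D_0/2-1}\gamma^{t_0+u}\ge\frac{D_0}{512}.
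\]
No reward is earned unless the exit occurs within the first $H$ pulls. Under every policy this event has probability $w=1-\gamma^H\ge1/2$. Fix $\pi\in\Pi_\loc$, and let $w_z$ be the probability of exiting through $z$ given this event. Again $(w_z)_z$ is determined by $\pi$ and does not depend on $\theta$.

Let $y$ be the word played by agent 2 at times $t_0,\dots,t_0+T_0-1$. It is independent of the trajectory of agent 1. For each $i$, choose by a fixed rule a word nearest to $y$ on which $\phi_i\ne\bot$, and let $v_i(y)$ be the value of $\phi_i$ there.

If $\phi_i(x)=-v_i(y)$, then Lemma~\ref{lem:code}(ii) and the triangle inequality show that $x$ and $y$ differ in at least $D_0/2$ positions. The rewards lost at these positions come earlier than the $D_0/2$ bonus rewards, so their discounted sum is at least $\beta$. Hence, on every trajectory with outcome $(i,\sigma)$, the return is at most $R_0+\beta\mathbf 1\{\sigma=v_i(y)\}$.

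Given $y$ and a timely exit through $z$, this indicator has mean $\frac12+\frac\alpha{2K}\langle\theta_z,v(y)\rangle$. Therefore
\begin{equation}\label{eq:locval}
V^\pi\le w\Big(R_0+\frac\beta2+\frac{\alpha\beta}2\sum_zw_z\frac{\|\theta_z\|_1}K\Big).
\end{equation}
Some local policy attains equality with $w_{z^*}=1$. In it, agent 1 pulls $z^*$ and leaves its waiting state at time $t_0-1$. Both agents play the word that Lemma~\ref{lem:code}(i) gives for the signs of $\theta_{z^*}$.

{\bf Reduction.} Draw $(z^*,\theta)$ from the prior of Lemma~\ref{lem:arm}, and let $\hat z$ maximize $w_z$ for the returned policy. If $\hat z\ne z^*$, then $w_{z^*}\le1/2$, and \eqref{eq:locval} gives
\[
V^*_\loc-V^\pi\ge\frac{w\alpha\beta\Delta}4\ge\frac{\alpha D_0\Delta}{4096}>\epsilon .
\]
A successful learner thus finds $z^*$ with probability at least $3/4$. By Lemma~\ref{lem:arm}, its budget exceeds
\[
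\frac{c_0ZK\log K}{p\alpha^2}=\frac{c_0^3\,S'AHKD_0^2}{5000^2\,\epsilon^2\log K}\ge\frac{c_0^3\,S'AH^4}{5000^2\cdot1024^L\,\epsilon^2\log H}.
\]
This proves the theorem for large $C$. \qed

\end{document}
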